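# BESOV REGULARITY OF THE BESSEL K FORM PRIOR WITHOUT A LAW OF LARGE NUMBERS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Boubchir and Fadili stated that a wavelet series with Bessel K Form (BKF) coefficients of scale $\sigma_0 2^{-j\beta}$ lies almost surely in the Besov space $B^s_{r,q}$, for $1\le r<\infty$ and $1\le q\le\infty$, if and only if $\beta>s+\frac12$. We prove this in all cases except the critical one, $q=\infty$ and $\beta=s+\frac12$. The proof takes one expectation in each direction and uses neither independence nor a law of large numbers. In the critical case the statement is false: with independent coefficients the series does lie in the space, as also follows from work of Bochkina. We give a one-line proof of that correction, and show that this case cannot be decided from the marginal laws alone.

## 1. INTRODUCTION

A prior on wavelet coefficients is an implicit assumption on the smoothness of the unknown image, and Besov spaces make this assumption explicit. Abramovich, Sapatinas and Silverman [1] determined the Besov spaces that contain the realizations of a sparse Gaussian prior. Choi and Baraniuk [2] treated the generalized Gaussian prior. Boubchir and Fadili [3, Theorem 1] stated the criterion for the BKF prior, and referred to the method of [1] for its proof. Bochkina [4] later covered general laws, including the BKF. Horst, Jahn and Voigtlaender [5] studied series on $\mathbb R^d$. All these models have independent coefficients.

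The established proof [1, 4] considers the empirical $r$-th moment $M_j$ of the normalized coefficients at scale $j$. It shows, by a strong law of large numbers, that $M_j$ converges almost surely to a positive constant, and then compares the Besov norm with a geometric series.

In this paper we observe that the convergence of $M_j$ is not needed. Sufficiency only requires that $M_j$ have bounded mean. Necessity only requires that $M_j$ not tend to zero. Both facts hold for any average of identically distributed, integrable, positive variables: the first by linearity, the second by convexity. Thus no variance, deviation bound, Borel–Cantelli lemma or zero-one law enters the proof, and the joint law of the coefficients may be arbitrary. We have not found this form of the criterion in the literature.

One case of the statement in [3] must be corrected. For $q=\infty$ and independent coefficients, the right condition is $\beta\ge s+\frac12$. This correction is not new: see [4, Theorems 1 and 2], and the analogous endpoint in [5]. We prove it separately in Section 4, which is the only place where independence appears.

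## 2. THE BESSEL K FORM DISTRIBUTIONS

For $p>0$ and $\sigma>0$, the law $BKF(p,\sigma)$ has the probability density [3, 6]

$$
f(x;p,\sigma)=\frac{1}{\sqrt\pi\,\Gamma(p)}\Big(\frac{\sigma^2}{2p}\Big)^{-\frac p2-\frac14}\Big|\frac x2\Big|^{p-\frac12}K_{p-\frac12}\Big(\sqrt{2p}\,\Big|\frac x\sigma\Big|\Big), \tag{1}
$$

where $K_\nu$ is the modified Bessel function of the second kind. Since $f(x;p,\sigma)=\sigma^{-1}f(x/\sigma;p,1)$, this is the law of $\sigma Z$ with $Z\sim BKF(p,1)$.

The function $K_\nu$ is positive on $(0,\infty)$, and $K_\nu(t)\sim\sqrt{\pi/(2t)}\,e^{-t}$ as $t\to\infty$ [7]. Hence $Z$ is unbounded and has finite moments of all orders. As $Z$ has a density, $\mathbb P(Z=0)=0$. We use nothing else about the BKF law.

## 3. BKF PRIOR AND BESOV SPACES

As in [3], Besov spaces are defined through wavelet coefficients.

**Definition 1** *Let $g=\sum_{j,k}x_{j,k}\psi_{j,k}$, with $j\ge0$ and $0\le k<2^j$. Let $1\le r<\infty$, $1\le q\le\infty$ and $s'=s+\frac12-\frac1r$. Then $g\in B^s_{r,q}$ means that*

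$$
\|x\|_{B^s_{r,q}}=|x_{0,0}|+\Bigg\|\bigg(2^{js'}\Big(\sum_{k=0}^{2^j-1}|x_{j,k}|^r\Big)^{1/r}\bigg)_{j\ge0}\Bigg\|_{\ell^q}<\infty. \tag{2}
$$

For $s>0$ and a sufficiently regular wavelet, this is the usual Besov space [8].

**Theorem 1** *Let $p>0$, $\sigma_0>0$, $\beta\ge0$, $1\le r<\infty$ and $1\le q\le\infty$. Fix $x_{0,0}$. For $j\ge1$ let $x_{j,k}\sim BKF(p,\sigma_j)$ with $\sigma_j=\sigma_02^{-j\beta}$, the joint law being arbitrary.*

- *(i) If $\beta>s+\frac12$, then $g\in B^s_{r,q}$ almost surely.*
- *(ii) If $\beta<s+\frac12$, or if $\beta=s+\frac12$ and $q<\infty$, then $g\notin B^s_{r,q}$ almost surely.*

*In particular, outside the critical case ($q=\infty$ and $\beta=s+\frac12$), $g\in B^s_{r,q}$ almost surely if and only if $\beta>s+\frac12$.*

**Proof.** For $j\ge1$ put

$$
Z_{j,k}=\frac{x_{j,k}}{\sigma_j},\qquad M_j=2^{-j}\sum_{k=0}^{2^j-1}|Z_{j,k}|^r,\qquad \rho=2^{\,s+\frac12-\beta}.
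$$

Each $Z_{j,k}$ has the law of $Z$, so $\mathbb E M_j=m:=\mathbb E|Z|^r<\infty$. The $j$-th term of the sequence in (2) equals $\sigma_0\rho^jM_j^{1/r}$. Therefore

$$
g\in B^s_{r,q}\iff\big(\rho^jM_j^{1/r}\big)_{j\ge1}\in\ell^q. \tag{3}
$$

(i) Here $\rho<1$. Since $M_j^{1/r}\le1+M_j$,

$$
\mathbb E\sum_{j\ge1}\rho^jM_j^{1/r}\le(1+m)\sum_{j\ge1}\rho^j<\infty .
$$

So the sequence in (3) is almost surely in $\ell^1\subset\ell^q$.

(ii) Here $\rho>1$, or else $\rho=1$ and $q<\infty$. In both cases, (3) shows that $g\in B^s_{r,q}$ forces $M_j\to0$. For $t>0$, convexity of the exponential gives $e^{-tM_j}\le2^{-j}\sum_ke^{-t|Z_{j,k}|^r}$. By Fatou's lemma,

$$
\mathbb P(M_j\to0)\le\mathbb E\liminf_j e^{-tM_j}\le\liminf_j\mathbb E\,e^{-tM_j}\le\mathbb E\,e^{-t|Z|^r}.
$$

As $t\to\infty$, the right side tends to $\mathbb P(Z=0)=0$. ∎

The proof uses only $\mathbb E|Z|^r<\infty$ and $\mathbb P(Z=0)=0$. It therefore applies unchanged to any scale family with these two properties. This includes the generalized Gaussian prior, and the Gaussian scale mixtures mentioned in [3] when they have a finite $r$-th moment and no atom at zero.

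The individual devices are classical. Taking the expectation of a norm is the standard way to prove that a random series converges (see [5, 9]). Testing positive random variables through their Laplace transform is also familiar. That test is usually combined with independence, which factors the expectation. In (ii), convexity takes the place of this factorization.

## 4. THE CRITICAL CASE

Theorem 1 omits one case, in which [3] asserts that $g$ is not almost surely in $B^s_{r,q}$. This assertion fails for the independent prior used in [3, Section 5.1].

**Proposition 1** *In the setting of Theorem 1, let $q=\infty$ and $\beta=s+\frac12$.*

- *(a) If the coefficients within each scale are pairwise independent, then $g\in B^s_{r,\infty}$ almost surely.*
- *(b) There is a joint law, with the same marginals, under which $g\notin B^s_{r,\infty}$ almost surely.*

**Proof.** Now $\rho=1$, so by (3), $g\in B^s_{r,\infty}$ if and only if $(M_j)$ is bounded.

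(a) Variances of pairwise independent variables add, so

$$
\mathbb E\sum_{j\ge1}(M_j-m)^2=\sum_{j\ge1}2^{-j}\operatorname{Var}\big(|Z|^r\big)<\infty .
$$

Hence $(M_j-m)$ is almost surely square summable, and $(M_j)$ is bounded.

(b) Take $Z_{j,k}=Z_j$ for all $k$, where $Z_1,Z_2,\dots$ are independent copies of $Z$. Then $M_j=|Z_j|^r$. Since $Z$ is unbounded, for every integer $L$,

$$
\mathbb P\big(\sup_jM_j\le L\big)=\lim_{n\to\infty}\mathbb P\big(|Z|^r\le L\big)^n=0 .
$$

So $(M_j)$ is almost surely unbounded. ∎

The computation in (a) is the classical variance proof of the strong law along a dyadic sequence, that is, the established argument in its shortest form. We need it only to refute and correct the claim of [3] in this case. It plays no part in Theorem 1. Part (b) shows that some hypothesis on the joint law is unavoidable here.

Theorem 1 and Proposition 1(a) together give the corrected theorem of [3] over its whole range of parameters.

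**Corollary 1** *In the setting of Theorem 1, suppose that the coefficients are independent, or merely pairwise independent within each scale. Then $g\in B^s_{r,q}$ almost surely if and only if*

$$
\beta>s+\tfrac12\quad(1\le q<\infty),\qquad\qquad\beta\ge s+\tfrac12\quad(q=\infty).
$$

*When this condition fails, $g\notin B^s_{r,q}$ almost surely.*

## 5. CONCLUSION

For $1\le r<\infty$, and outside the critical case, the Besov criterion for the BKF prior follows from a geometric series and a convexity inequality. It depends only on the marginal laws, so it also holds for priors that model dependence between wavelet coefficients. In the critical case, $q=\infty$ and $\beta=s+\frac12$, the joint law matters, and independent coefficients give membership in the space.
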